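# Context Recognition and Causal Effect Identification in Gated Models with Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated model switches between several causal graphs, one for each context. If the context is unobserved, it is meant to be recognized from the data. We ask when this can be done, and what the switching itself reveals about causal effects. We answer both questions for generic linear models whose additive errors form a Markov random field that is the same in every context. For observed contexts, we give a necessary and sufficient criterion for identifying the effect of any set of variables on any other. It can hold even when all the errors are dependent. For unobserved contexts, we characterize the relabelings of the contexts that no amount of data can detect, and show that they form a group of commuting involutions. Both criteria come from one submodular function and can be checked in polynomial time. We then determine which effects remain identifiable when the context is unobserved. Finally, we show that undetectable relabelings are also involutions in nonlinear and nongeneric models.

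## 1 Introduction

Alternative acyclic directed mixed graphs (aADMGs) represent causal models with additive errors (Peña, 2016). A directed edge stands for a possible direct effect. A missing undirected edge says that two errors are independent given the others. Peña and Bendtsen (2016) study identification in these graphs. They also propose gated models, in which each context has its own graph and gates decide which graph is in force. Some gates read an observed quantity. Others depend on hidden variables and are to be evaluated by a likelihood ratio. In either case, an effect is identified from the graph of the current context alone.

This raises two questions. Can a hidden gate be evaluated at all when the errors are dependent? And do additive errors allow the contexts to inform one another? Consider the closing example of Peña and Bendtsen (2016, Section 6.2.3). Exposure to a leaflet, $V_1$, affects alcohol consumption, $V_2$, in one hidden context but not in another, and the two errors are dependent. A linear version of this part of their model is

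$$V_1=\epsilon_1,\qquad V_2=m\beta V_1+\epsilon_2,\qquad m\in\{0,1\}.$$

Suppose that the gate only switches the edge, leaving the error distribution intact. Then the regression slopes in the two contexts differ by exactly $\beta$. So the effect is identified in both contexts if $m$ is observed. Now replace $\beta$ with $-\beta$ and $\epsilon_2$ with $\epsilon_2+\beta\epsilon_1$. The new model produces the same two distributions, with the contexts exchanged. If $m$ is hidden, data from these two contexts therefore determine $|\beta|$, but no likelihood ratio can tell in which of them the leaflet works.

In this paper, we determine how far both phenomena extend. Neither is universal. For instance, if one hidden gate switches both edges of $V_1\to V_2\to V_3$, then the context and all causal effects are generically identified under arbitrary dependence between the errors. If the gate also switches an edge $V_1\to V_3$, then the context can no longer be recognized.

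Earlier work on context specific identification is mostly nonparametric. Tikka et al. (2019) give a sound calculus and prove NP-hardness. For contexts defined by observed root variables, Mokhtarian et al. (2022) prove that an effect is identifiable exactly when it is identifiable in each context separately. Our models behave differently because their errors are additive. Measuring confounding where an effect is known to be absent is the idea behind negative controls (Lipsitch et al., 2010). Regime changes are also a familiar source of identification in econometrics (Rigobon, 2003). There, Bacchiocchi and Kitagawa (2024) give rank conditions for local identification, with known break dates and uncorrelated shocks. Work on hidden regimes recovers them up to a permutation (Balsells-Rodas et al., 2023; Hulsman et al., 2026). Our question starts at that point, because with dependent errors a permutation of the regimes changes the causal effects.

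The closest result is that of Tramontano et al. (2024). For one context, bidirected edges and generic non-Gaussian errors, they characterize the identifiable direct effects by a maximum flow. Like them, we study the matrix that relates two candidate error vectors, and our Theorem 1 is an undirected, gated counterpart of their reduction. We go on to treat any number of contexts, joint interventions and hidden gates. To our knowledge, neither a complete criterion for this setting nor the group of undetectable relabelings has been described before.

Section 2 defines the models. Section 3 reduces observational equivalence to linear algebra and introduces the submodular function. Sections 4 and 5 treat observed and hidden gates, respectively. Section 6 concludes.

## 2 Preliminaries

This section fixes the models and the notion of identifiability. The nodes are $V=\{1,\dots,n\}$, and node $j$ carries the real variable $V_j$. Every node counts as its own ancestor. A *gated model* consists of a finite set $R$ of contexts and pairwise distinct aADMGs $G_r$, $r\in R$. These have the same undirected edges, which form a graph $H$. Every directed edge $i\to j$ has $i<j$.

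The *schedule* $m_{ij}\in\{0,1\}^R$ has $m_{ij}(r)=1$ exactly when $i\to j$ is in $G_r$. On the diagonal we put $m_{ii}=\mathbf 1$, the all-ones vector. In context $r$,

$$V_j=\sum_{i<j}m_{ij}(r)\,\beta_{ij}V_i+\epsilon_j. \tag{1}$$

There is one coefficient $\beta_{ij}$ for each edge that occurs in some context. We write (1) as $M_r(V_1,\dots,V_n)^\top=\epsilon$, where $M_r=I-B_r$ is unit lower triangular. The resulting distribution is $p_r$.

The error vector has the same density $q$ in every context. This is our reading of a gate as an autonomous switch, and it is an assumption beyond those of Peña and Bendtsen. We require $q$ to be positive and twice continuously differentiable, with finite second moments. Let $\mathcal K$ be the space of symmetric matrices that vanish at all pairs of distinct nodes that are nonadjacent in $H$. The independences represented by $H$ say that the Hessian of $\log q$ always lies in $\mathcal K$. Such a pair $(\beta,q)$ is a *parameterization*.

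We call $\beta$ *generic* if its entries are algebraically independent over $\mathbb Q$, which holds almost everywhere. We call $q$ *regular* if at least one of the following holds:

- every connected component of $H$ is complete, or
- the Hessians of $\log q$ at the points of $\mathbb R^n$ span $\mathcal K$.

The first case includes unrestricted confounding and allows normal errors. The second is typical for every $H$. To see this, let $g(e)=\sum_i\sin e_i+\sum_{i-j}\sin(e_i+e_j)$, the second sum running over the edges of $H$. The Hessians of $g$ at suitable points form a basis of $\mathcal K$. At those points, the Hessians of $\log q+tg$ have a determinant that is a nonzero polynomial in $t$. Hence the density proportional to $qe^{tg}$ is regular for all but finitely many $t$.

With *observed gates*, we are given the map $r\mapsto p_r$. With *hidden gates*, we are given only the set $\{p_r:r\in R\}$, and nothing is assumed about the frequency or succession of the contexts. For normal errors, any mixture of the $p_r$ with positive weights determines this set, since finite normal mixtures are identifiable (Yakowitz and Spragins, 1968).

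A quantity is *identifiable* if it takes the same value in every parameterization that agrees with what is given. Unless we say otherwise, the true $\beta$ is generic and the true $q$ is regular. Competing parameterizations, which we mark with primes, need be neither.

## 3 Observational Equivalence

In this section, we describe all the parameterizations that produce the same distributions. Let $Ne[j]$ consist of $j$ and its neighbors in $H$, and define

$$D_j=\{k\le j: Ne[j]\subseteq Ne[k]\}.$$

These sets satisfy

$$j\in D_j\subseteq\{1,\dots,j\},\qquad k\in D_j\ \Rightarrow\ D_k\subseteq D_j. \tag{2}$$

Therefore, the unit lower triangular matrices $T$ with $T_{jk}=0$ for $k\notin D_j$ form a group $\mathcal T$.

**Theorem 1.** *Let $(\beta,q)$ be any parameterization and $\pi$ a permutation of $R$. Suppose that $\beta'$ and $T\in\mathcal T$ satisfy*

$$M'_{\pi(r)}=TM_r\quad\text{for all }r\in R, \tag{3}$$

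*and let $q'$ be the density of $T\epsilon$. Then $(\beta',q')$ is a parameterization, and $p'_{\pi(r)}=p_r$ for all $r$. If $q$ is regular, then every parameterization with this property arises in this way.*

**Proof.** Put $J=T^{-1}\in\mathcal T$. Each Hessian of $\log q'$ has the form $J^\top KJ$ with $K\in\mathcal K$. A nonzero term $J_{ak}K_{ab}J_{bl}$ of its $(k,l)$ entry requires $b\in Ne[a]\subseteq Ne[k]$, and hence $k\in Ne[b]\subseteq Ne[l]$. So $J^\top KJ\in\mathcal K$. Moreover, $(M'_{\pi(r)})^{-1}T\epsilon=M_r^{-1}\epsilon$. This proves the first claim.

Conversely, suppose that $p'_{\pi(r)}=p_r$ for all $r$. Then $M'_{\pi(r)}M_r^{-1}$ carries $q$ to $q'$. Write the two error covariances as $L\Delta L^\top$ and $L'\Delta'L'^\top$, with $L,L'$ unit lower triangular and $\Delta,\Delta'$ diagonal. These factorizations are unique, so $M'_{\pi(r)}M_r^{-1}=L'L^{-1}$ for every $r$. Call this matrix $T$. It remains to show that $T\in\mathcal T$.

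Errors in different components of $H$ are independent. Hence $L$, $L'$ and $T$ have no entries between components. This suffices if the components are complete.

In the second case of regularity, $J=T^{-1}$ satisfies $J^\top\mathcal KJ\subseteq\mathcal K$. Suppose that $J_{jk}\ne0$ and $l\in Ne[j]\setminus Ne[k]$. The $(k,l)$ entry of $J^\top KJ$ vanishes for all $K\in\mathcal K$. Taking the matrix unit $K=E_{ll}$ gives $J_{lk}=0$. Taking $K=E_{jl}+E_{lj}$ then gives $J_{jk}=0$, a contradiction. So $J$ and $T$ lie in $\mathcal T$. ∎

The rest of the linear theory concerns the solutions of (3), and uses no property of the sets $D_j$ other than (2).

We solve (3) row by row, treating all contexts at once. Consider the direct sum of $n$ copies of $\mathbb R^R$, and let $[i,g]$ be the vector with $g$ in block $i$ and zeros elsewhere. A permutation acts on each block by $g^\pi=g\circ\pi$. The $j$-th rows of the matrices $M_r$ together form the vector

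$$\rho_j=[j,\mathbf 1]-b_j,\qquad\text{where } b_j=\sum_{i<j}\beta_{ij}[i,m_{ij}].$$

The vectors $\rho_1,\dots,\rho_n$ are linearly independent. Define

$$P_j=\operatorname{span}\{[i,m_{ij}]:i<j\},\qquad N_j(\beta)=\operatorname{span}\{\rho_k:k\in D_j\setminus j\}.$$

Row $j$ of (3) asks for a vector $b'_j\in P_j$ such that

$$b_j-(b'_j)^\pi=\sum_{k\in D_j\setminus j}T_{jk}\rho_k\ \in N_j(\beta). \tag{4}$$

Different rows have disjoint sets of unknowns. Note also that $N_j(\beta)$ involves only the coefficients of edges into nodes before $j$.

For $S\subseteq V$, define

$$L_i(S)=\operatorname{span}\{m_{ik}:k\in S\},\qquad \kappa(S)=\sum_{i\in V}\dim L_i(S)-|S|.$$

The function $\kappa$ depends only on the graphs. With one context, it counts the parents of $S$ outside $S$. It is a sum of rank functions minus a cardinality, so it is submodular. Its minimizers over $\{j\}\subseteq S\subseteq D_j$ are therefore closed under union and intersection. We call the smallest minimizer the *core* $C_j$ and the largest the *hull* $F_j$. Both can be computed in time polynomial in $n$ and $|R|$, because submodular functions can be minimized in polynomial time (Grötschel et al., 1981).

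**Theorem 2.** *Suppose that the coefficients of the edges into nodes before $j$ are generic, and put $U_j(\beta)=N_j(\beta)+P_j$. Then:*

1. *$\dim U_j(\beta)=|D_j|-1+\kappa(C_j)$.*
2. *For $k\in D_j\setminus j$, some vector of $N_j(\beta)\cap P_j$ has a nonzero coefficient on $\rho_k$ if and only if $k\in C_j$.*
3. *For $i<j$ and $g\in\mathbb Q^R$, we have $[i,g]\in U_j(\beta)$ if and only if $g\in L_i(F_j)$.*

**Proof.** We use Rado's theorem in the following form (Rado, 1942; Lovász, 1977). Given subspaces $Z_k$, $k\in I$, the largest dimension spanned by one vector from each is

$$\min_{S\subseteq I}\Big(\dim\sum_{k\in S}Z_k+|I\setminus S|\Big).$$

Apply it to $Z_k=\mathbb R[k,\mathbf 1]+P_k$, with $I\subseteq D_j\setminus j$, modulo a subspace $Q$ that has a rational basis. The maximum is attained wherever some nonzero minor, a polynomial with rational coefficients, does not vanish. Rescaling the vectors does not change their span. So the maximum is attained by the generic vectors $\rho_k$, and

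$$\dim\big(Q+\operatorname{span}\{\rho_k:k\in I\}\big)=|I|+\min_{S\subseteq I}\Big(\dim\big(Q+\sum_{k\in S}Z_k\big)-|S|\Big). \tag{5}$$

Take $Q=P_j$ and $I=D_j\setminus j$. Then $Q+\sum_{k\in S}Z_k$ is the direct sum of the spaces $L_i(S\cup j)$ over $i<j$. Also, $L_j(S\cup j)$ has dimension one, and the later spaces are zero. So the term minimized in (5) is $\kappa(S\cup j)$, which proves part 1.

The vector in part 2 exists exactly when deleting $k$ from $I$ does not lower the dimension. By (5), the dimension drops exactly when some minimizer omits $k$, that is, when $k\notin C_j$.

For part 3, add $[i,g]$ to $Q$. The term for $S$ stays the same if $g\in L_i(S\cup j)$, and otherwise increases by one. So the dimension stays the same exactly when $g\in L_i(S\cup j)$ for some minimizer, that is, when $g\in L_i(F_j)$. ∎

## 4 Causal Effect Identification with Observed Gates

This section shows that the cores decide identifiability when the context is known. Let $X$ and $Y$ be disjoint sets of nodes, and let $p_r(Y\mid\hat X)$ denote the effect on $Y$ of intervening on $X$ in context $r$. Let $W$ be the set of ancestors of $Y$ in the graph obtained from $G_r$ by deleting $X$.

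Write $M=M_r$ and $B=B_r$. All parents of $W$ lie in $W\cup X$, so

$$V_W=\Theta V_X+(M_{WW})^{-1}\epsilon_W,\qquad\text{where }\Theta=(M_{WW})^{-1}B_{WX}.$$

This holds both before and after the intervention. Let $\tau_r(\beta)$ consist of the rows $Y$ of $\Theta$. Setting $V_X=x$ then gives $V_Y$ the distribution that $V_Y+\tau_r(\beta)(x-V_X)$ has under $p_r$. Thus, given $p_r$, the effect and the matrix $\tau_r(\beta)$ determine each other.

**Theorem 3.** *With observed gates, $p_r(Y\mid\hat X)$ is identifiable if and only if $C_j\cap X=\emptyset$ for every $j\in W$.*

**Proof.** By Theorem 1, the competing parameterizations are the solutions of (3) with $\pi$ the identity. Put $A=M^{-1}$. From $(MA)_{WX}=0$ we get $A_{WX}=\Theta A_{XX}$. From $T=M'A$ we then get

$$T_{WX}=M'_{WW}A_{WX}-B'_{WX}A_{XX}=M'_{WW}(\Theta-\Theta')A_{XX}.$$

Hence

$$\Theta-\Theta'=(M'_{WW})^{-1}\,T_{WX}\,(A_{XX})^{-1}. \tag{6}$$

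Since $\pi$ is the identity, the vector in (4) ranges over $N_j(\beta)\cap P_j$. If the criterion holds, then $T_{WX}=0$ by part 2 of Theorem 2, and so $\Theta'=\Theta$.

Suppose instead that $C_j$ meets $X$ for some $j\in W$. By the same result, there is a solution that changes only row $j$ and has $T_{jX}\neq0$. Choose $y\in Y$ that is reached from $j$ by a directed path of $G_r$ within $W$, possibly of length zero. The $(y,j)$ entry of $(M'_{WW})^{-1}$ is the sum of the products of the coefficients along such paths. None of these coefficients has changed, so the sum is nonzero by genericity. Therefore, row $y$ of (6) is nonzero. ∎

For instance, let $H$ be complete and let there be two contexts. The edge $1\to2$ occurs in only one of them, whereas $2\to3$, $2\to4$ and $3\to4$ occur in both. Then $\kappa(\{4\})=2$ and $\kappa(\{3,4\})=1$. We find $C_4=\{3,4\}$, and all the other cores are singletons. So the effect of $V_2$ on $V_4$ is identifiable, and the effect of $V_3$ on $V_4$ is not. Neither context identifies the former effect on its own, and none of the edges that carry it is ever switched.

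## 5 Causal Effect Identification with Hidden Gates

We now withhold the labels of the contexts. We first determine when they can be recovered, and then which effects are identifiable without them. We close with a result for nonlinear models.

### 5.1 Context Recognition

The distributions $p_r$ are distinct, because their covariances have the distinct unit triangular factors $M_r^{-1}L$. Hence every parameterization with the same set of distributions satisfies $p'_{\pi(r)}=p_r$ for a unique permutation $\pi$. We call the permutations that occur in this way *mirrors*. By Theorem 1, they are those for which (3) is solvable. The data determine that $p_r$ belongs to context $r$ exactly when every mirror fixes $r$.

**Theorem 4.** *A permutation $\pi$ is a mirror if and only if*

$$L_i(F_j)^\pi=L_i(F_j)\quad\text{for all }i<j. \tag{7}$$

*In that case, (3) has a solution in which $\beta'$ is generic.*

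**Proof.** Let $\mathbb F_j$ be the field generated by the true coefficients of the edges into nodes before $j$. We proceed by induction on $j$. Assume that (4) has been solved in all rows before $j$, and that the primed coefficients chosen so far also generate $\mathbb F_j$. Their number equals the transcendence degree of $\mathbb F_j$, so they are generic. We show that row $j$ is solvable exactly when (7) holds for $j$, and that the assumption can then be maintained.

For $k\in D_j\setminus j$, the solved equations and (2) give $(\rho'_k)^\pi\in N_j(\beta)$. Comparing dimensions yields $N_j(\beta')^\pi=N_j(\beta)$, and therefore

$$U_j(\beta')^\pi=N_j(\beta)+P_j^\pi.$$

By part 1 of Theorem 2, this space has the same dimension as $U_j(\beta)=N_j(\beta)+P_j$. So the following are equivalent:

- (a) $P_j\subseteq N_j(\beta)+P_j^\pi$;
- (b) $U_j(\beta')^\pi=U_j(\beta)$;
- (c) $P_j^\pi\subseteq U_j(\beta)$.

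Row $j$ is solvable exactly when $b_j\in N_j(\beta)+P_j^\pi$. This space is defined over $\mathbb F_j$, and the coefficients $\beta_{ij}$ of $b_j$ are linearly independent over $\mathbb F_j$. So solvability is equivalent to (a).

Now apply part 3 of Theorem 2 to both $\beta$ and $\beta'$. If (b) holds and $g\in L_i(F_j)$ is rational, then $[i,g]\in U_j(\beta')$. Hence $[i,g^\pi]\in U_j(\beta)$, and so $g^\pi\in L_i(F_j)$. Since $L_i(F_j)$ has a rational basis, (7) holds for $j$. Conversely, (7) gives $m_{ij}^\pi\in L_i(F_j)$ for all $i<j$, which implies (c).

Finally, suppose that these conditions hold. The maps $b\mapsto b$ and $b\mapsto b^\pi$ induce two surjections from $P_j$ onto $U_j(\beta)/N_j(\beta)$, both defined over $\mathbb F_j$. So there is an automorphism $\Phi$ of $P_j$, defined over $\mathbb F_j$, with $b-(\Phi b)^\pi\in N_j(\beta)$ for all $b$. The choice $b'_j=\Phi b_j$ solves row $j$. As $\Phi$ is invertible, the primed coefficients now generate $\mathbb F_{j+1}$. ∎

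For instance, let $H$ be complete, and let a single gate switch all the edges of a nonempty DAG on or off together. Then $\kappa(S)=|Pa(S)|$, where $Pa(S)$ contains all the parents of nodes of $S$ in the DAG. Hence $C_j=\{j\}$ and $F_j=\{k\le j:Pa(k)\subseteq Pa(j)\}$. For $i\in Pa(j)$, the space $L_i(F_j)$ is invariant under the exchange of the two contexts exactly when $i\in F_j$. The other spaces are always invariant. So the gate can be evaluated if and only if the DAG is not transitively closed. This explains the examples in Section 1.

There are $|R|!$ candidate permutations. The next theorem shows that the mirrors among them have a simple structure and can be found without a search.

**Theorem 5.** *The mirrors form a group isomorphic to $(\mathbb Z/2\mathbb Z)^d$ for some $d\ge0$. Generators can be computed in time polynomial in $n$ and $|R|$. Moreover, $|\beta_{ij}|$ is identifiable with hidden gates whenever $m_{ij}\notin L_i(\{1,\dots,j-1\})$.*

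**Proof.** The permutations satisfying (7) form a group. List $\mathbf 1$ first, and then the schedules of the edges in increasing order of their heads. For every mirror,

$$m_{ij}^\pi\in L_i(F_j)\subseteq L_i(\{1,\dots,j\}). \tag{8}$$

Hence a mirror preserves the span of each initial segment of the list.

Apply Gram–Schmidt orthogonalization to the list, without normalizing, and discard zero vectors. This gives rational vectors $g_0=\mathbf 1,g_1,\dots,g_h$. A permutation acts orthogonally, so $g_t^\pi=\lambda_tg_t$ with $\lambda_t=\pm1$. The points $z(r)=(g_0(r),\dots,g_h(r))$ are distinct because the graphs are distinct. Moreover, $z(\pi(r))$ is obtained from $z(r)$ by the sign change $\lambda$. Thus $\pi\mapsto\lambda$ is an injective homomorphism into $\{\pm1\}^{h+1}$, which proves the first claim.

A sign vector comes from a mirror exactly when it permutes the points $z(r)$ and preserves each $L_i(F_j)$, written in the basis $g_0,\dots,g_h$. We express both requirements as linear equations modulo two.

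For the first, group the points by their vectors of absolute values. Each class must be preserved. The sign changes that do so, restricted to the common support of the class, form a subgroup. We list it by trying every possible image of one point of the class, and then compute its defining equations.

For the second, put a basis of $L_i(F_j)$ in reduced row echelon form. A vector of this space is determined by its pivot coordinates. So the space is preserved exactly when $\lambda$ is constant on the support of each row. Gaussian elimination modulo two now yields the generators.

For the last claim, put $\Lambda=L_i(\{1,\dots,j-1\})$. By (8), a mirror preserves both $\Lambda$ and $\Lambda+\mathbb Rm_{ij}$. Having finite order, it acts on their one-dimensional quotient by a sign. Block $i$ of (4) gives $\beta_{ij}m_{ij}-\beta'_{ij}m_{ij}^\pi\in\Lambda$. Hence $\beta'_{ij}=\pm\beta_{ij}$. ∎

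In particular, the number of admissible ways of assigning the observed distributions to the contexts is always a power of two.

### 5.2 Causal Effects

An investigator who faces data from $p_r$ may want the effect of an intervention there, whatever the context is called. So we say that $p_r(Y\mid\hat X)$ is identifiable with hidden gates if it equals $p'_{\pi(r)}(Y\mid\hat X)$ for every mirror $\pi$ and every solution of (3).

We use the following observation twice. Let $(\beta^0,T^0)$ be a solution for $\pi$ with $\beta^0$ generic, as provided by Theorem 4. Then $(\beta',T)$ solves (3) for $\pi$ at $\beta$ if and only if $(\beta',T(T^0)^{-1})$ solves it for the identity at $\beta^0$.

**Theorem 6.** *Let $O$ be the orbit of $r$ under the mirrors, and fix generators of their group. With hidden gates, $p_r(Y\mid\hat X)$ is identifiable if and only if*

1. *the criterion of Theorem 3 holds in every context of $O$, and*
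2. *for each generator $\pi$, a solution of (3) satisfies $\tau_{\pi(s)}(\beta')=\tau_s(\beta)$ for all $s\in O$.*

*This can be decided from the graphs in randomized polynomial time.*

**Proof.** By the observation and the proof of Theorem 3, $\tau_{\pi(s)}(\beta')$ is the same for all solutions for $\pi$ exactly when the criterion holds in context $\pi(s)$. So condition 1 is necessary, and we assume it from now on.

Let $E(\pi,s)$ denote the equality $\tau_{\pi(s)}(\beta')=\tau_s(\beta)$. Since (4) is a linear system, $E(\pi,s)$ is an identity between rational functions of $\beta$ with rational coefficients. It therefore holds for all generic $\beta$ or for none. A generic solution for $\pi$, followed by a solution for $\sigma$, is a solution for $\sigma\pi$. Hence any two of $E(\pi,s)$, $E(\sigma,\pi(s))$ and $E(\sigma\pi,s)$ imply the third. It follows that $E(\pi,r)$ holds for all mirrors exactly when condition 2 holds.

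To test condition 2, solve (4) using the leftmost basis of columns and set the other unknowns to zero. By Cramer's rule, the identities to be tested have polynomial degree. So do the minors whose nonvanishing guarantees that the generic bases are selected. A nonzero polynomial of degree $\delta$ vanishes with probability at most $\delta/a$ when its arguments are drawn independently and uniformly from $\{1,\dots,a\}$ (Schwartz, 1980). It thus suffices to run the computation at a random integer $\beta$ of polynomial bit length. ∎

For the effect of a set of variables on all the others, no randomization is needed.

**Theorem 7.** *With hidden gates, $p_r(V\setminus X\mid\hat X)$ is identifiable if and only if*

1. *$C_j\cap X=\emptyset$ for every $j\notin X$, and*
2. *the group defined by (7) is unchanged when $D_j$ is replaced with $D_j\setminus X$ for every $j\notin X$ and the hulls are recomputed.*

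**Proof.** Let $W=V\setminus X$. Since $W\cup X=V$, the derivation of (6) remains valid with $M'=M'_{\pi(r)}$. So a solution of (3) preserves the effect exactly when $T_{WX}=0$. The matrices of $\mathcal T$ with this property form a subgroup $\mathcal T_X$. It is the group associated with the modified sets in condition 2, and these sets still satisfy (2).

By part 2 of Theorem 2, condition 1 says that all solutions for the identity lie in $\mathcal T_X$. By Theorem 4, applied to the modified sets, condition 2 says that every mirror has a solution in $\mathcal T_X$. So both conditions are necessary.

Suppose that both hold, and let $(\beta',T)$ be a solution for a mirror $\pi$. Theorem 4 provides a solution $(\beta^0,T^0)$ for $\pi$ with $\beta^0$ generic and $T^0\in\mathcal T_X$. Condition 1, applied at $\beta^0$, gives $T(T^0)^{-1}\in\mathcal T_X$. Hence $T\in\mathcal T_X$. ∎

For instance, return to the example in Section 4. There $F_j=\{1,\dots,j\}$ for all $j$, and exchanging the contexts is a mirror. It remains one after the modification for $X=\{2\}$. So the effect of $V_2$ on the other variables is identifiable, although the context cannot be recognized. For $X=\{1\}$, the hull $F_2$ shrinks to $\{2\}$ and the mirror is lost. So the effect of $V_1$ is identifiable with an observed gate but not with a hidden one.

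### 5.3 Nonlinear Models

That mirrors are involutions does not depend on linearity, genericity or regularity. Replace (1) with

$$V_j=\sum_{i<j}m_{ij}(r)f_{ij}(V_i)+\epsilon_j,$$

where each $f_{ij}$ is continuous, $f_{ij}(0)=0$, and the errors have any positive density. Write $r\sim_js$ if $G_r$ and $G_s$ have the same edges into all nodes before $j$.

**Theorem 8.** *Let two such models satisfy $p'_{\pi(r)}=p_r$ for all $r$, and suppose that no edge function $f_{ij}$ of the first is identically zero. Then $\pi^2$ is the identity. Moreover, $f'_{ij}=\pm f_{ij}$ whenever $m_{ij}(r)\ne m_{ij}(s)$ for some $r\sim_js$.*

**Proof.** Consider the maps of $\mathbb R^n$ whose $j$-th coordinate is $e_j+h_j(e_1,\dots,e_{j-1})$, with each $h_j$ continuous. They form a group. Only the identity among them preserves a positive density, by the usual uniqueness argument for triangular transformations (cf. Rosenblatt, 1952). Indeed, if $h_1,\dots,h_{j-1}$ vanish, then almost every conditional distribution of $e_j$ given the earlier coordinates is invariant under translation by $h_j$. So $h_j$ vanishes too.

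Let $\phi_r$ map the variables to the errors in context $r$. Each map $\phi'_{\pi(r)}\circ\phi_r^{-1}$ belongs to the group and carries $q$ to $q'$. So they all equal one map $\psi$, and $\phi'_{\pi(r)}=\psi\circ\phi_r$.

If $\pi(r)\sim_j\pi(s)$, then $\phi'_{\pi(r)}$ and $\phi'_{\pi(s)}$ agree in their first $j-1$ coordinates. Hence so do $\phi_r$ and $\phi_s$, which forces $r\sim_js$. Since $R$ is finite, $\pi$ preserves $\sim_j$ in both directions.

Now let $r\sim_js$. Subtract the $j$-th coordinates of $\psi\circ\phi_r$ and $\psi\circ\phi_s$, and set all variables except $V_i$ to zero. This gives

$$\big(m_{ij}^\pi(r)-m_{ij}^\pi(s)\big)f'_{ij}=\big(m_{ij}(r)-m_{ij}(s)\big)f_{ij}.$$

If $m_{ij}$ is nonconstant on some class of $\sim_j$, it follows that $f'_{ij}=\lambda f_{ij}$ with $\lambda=\pm1$, and that

$$m_{ij}^\pi(r)-m_{ij}^\pi(s)=\lambda\big(m_{ij}(r)-m_{ij}(s)\big)\quad\text{whenever }r\sim_js.$$

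If $m_{ij}$ is constant on every class, then this equation holds with $\lambda=1$, both sides being zero.

Put $\sigma=\pi^2$. Applying the equation twice shows that $m_{ij}^\sigma-m_{ij}$ is constant on each class of $\sim_j$. If $\sigma$ maps each class onto itself, then this difference sums to zero over each class, and so it vanishes. In that case $\sigma$ also maps each class of $\sim_{j+1}$ onto itself. The relation $\sim_1$ has one class, and $\sim_{n+1}$ is equality. By induction, $\sigma$ is the identity. ∎

## 6 Conclusions

We have shown that, with additive errors, the contexts of a gated model can jointly identify effects that none of them identifies alone. One submodular function governs this. Its smallest minimizers decide which effects are identifiable when the gates are observed. Its largest minimizers decide which contexts can be confused when the gates are hidden.

The criteria are complete for generic coefficients and regular errors. Normal errors are not regular if some component of $H$ is incomplete. In that case our negative conclusions remain valid, and so do the positive conclusions obtained after replacing $H$ with the complete graph, but we do not have an exact criterion. Nor do we have one for the nonlinear models of Section 5.3. It would also be useful to know how the group of mirrors grows when the graphs of the contexts must be learned as well.
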